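# Sharpness of the Céa Exponents for the $p$-Dirichlet Energy on Deep ReLU² Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Céa's lemma for the parametric $p$-Laplace problem bounds the $W^{1,p}$-error of an energy minimizer by the best approximation error raised to the power $\vartheta=\min\{2/p,p/2\}$. We show, on unit cubes and for $p\neq2$, that neural networks suffer this loss even under exact optimization. First, $\vartheta$ cannot be increased for any fully connected ReLU² architecture of constant width with real weights, once width and depth exceed fixed thresholds. Second, for $1<p\le4$, the resulting rate $n^{-\vartheta(k-1)/d}$ on the unit ball of $W^{k,p}$ is exact up to logarithms for two quantized classes: an explicit fully connected architecture with $n$ fixed-point weights, and all networks that fit into $n$ bits. The latter result extends to all $p$ if repeated layers are stored only once. Third, for shallow ReLU networks in one dimension, we determine the exact rate for $k=2$. It lies strictly between the Céa rate and the approximation rate.

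## 1 Introduction

The Deep Ritz Method minimizes the energy of a variational problem over a set of neural networks. For the Poisson equation, a minimizer is a best approximation in the $H^1$-semi-norm. For the $p$-Laplacian, the paper *Breaking the Curse of Dimensionality for Parametric Elliptic PDEs*, cited as [BCD], proves a Céa lemma for arbitrary ansatz classes; see also Kaltenbach & Zeinhofer (2022). It transfers approximation rates to energy minimizers, but multiplies their order by $2/p$ or $p/2$.

An upper bound does not tell whether this loss belongs to the method or to the proof. One might suspect the proof, since piecewise affine functions on a uniform one-dimensional mesh show no loss. An ansatz class with two elements shows that the exponent is needed for arbitrary sets. This says little about networks, which offer many competitors and whose minimizers are not known explicitly.

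Our contributions, for $p\ne2$ and on unit cubes, are the following:

- We prove that the exponent is sharp for each sufficiently wide and deep ReLU² architecture of constant width, with unrestricted real weights.
- We prove that the decay rate of [BCD] is attained, up to logarithms, by certain classes of quantized networks, in every dimension and for every smoothness $k\ge2$. This requires $p\le4$ unless layers can be repeated.
- We find the exact rate for shallow ReLU networks in one dimension and $k=2$. There the rate of [BCD] can be improved, but a polynomial loss remains.

## 1.1 Main Results and Related Work

Let $\Omega=(0,1)^{d_\Omega}$ and $\mathcal P=(0,1)^{d_{\mathcal P}}$, where $d_\Omega\ge1$ and $d_{\mathcal P}\ge0$. Put $U=\mathcal P\times\Omega$ and $d=d_\Omega+d_{\mathcal P}$. Throughout, $p\in(1,\infty)\setminus\{2\}$, $k\ge2$ is an integer, and
$$p_-:=\min\{2,p\},\qquad p_+:=\max\{2,p\},\qquad \vartheta:=\frac{p_-}{p_+},\qquad \alpha:=\frac{k-1}{d}.$$
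Write $A(\xi)=|\xi|^{p-2}\xi$ and $|v|_{1,q}=\|\nabla_xv\|_{L^q(U)}$. A weak solution $u^*$ of the Neumann problem $-\operatorname{div}_xA(\nabla_xu^*)=f$ minimizes
$$\mathcal E(v):=\int_U\frac1p|\nabla_xv|^p-A(\nabla_xu^*)\cdot\nabla_xv ,\tag{1}$$
whose linear term is $\langle f,v\rangle$. For an ansatz class $M$, let $\delta(v):=\mathcal E(v)-\inf_M\mathcal E$ be the optimization error. Theorem 1 of [BCD] gives
$$|v-u^*|_{1,p}\le C\Big(\delta(v)^{1/p_+}+\inf_{\tilde v\in M}|\tilde v-u^*|_{1,p}^{\vartheta}\Big)\tag{2}$$
for $0,v\in M$ and $\delta(v)\le1$, where $C$ depends on $p$, $\Omega$ and $\|f\|_{L^{p'}}$. There, the infima are restricted to $|\tilde v|_{1,p}\le2|u^*|_{1,p}$. The competitors in our lower bounds satisfy this restriction.

**Theorem 1.** *There are $W_0,L_0,C$, depending only on $p,k,d$, with the following property. Let $M$ consist of the fully connected ReLU² networks with $L\ge L_0$ hidden layers of width $W\ge W_0$ and arbitrary real weights. Then there is $c>0$, depending also on $W$ and $L$, such that for every $\varepsilon\in(0,c)$ there is a solution $u^*$ with*
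$$\|u^*\|_{W^{k,\infty}(U)}\le1,\qquad\|f\|_{L^\infty(U)}\le C,\qquad\inf_{\tilde v\in M}|\tilde v-u^*|_{1,\infty}\le\varepsilon,$$
*and*
$$|v-u^*|_{1,1}\ge c\,\varepsilon^{\vartheta}\qquad\text{for all }v\in M\text{ with }\delta(v)\le c\,\varepsilon^{p_-}.$$

Since $|\cdot|_{1,1}\le|\cdot|_{1,p}\le|\cdot|_{1,\infty}$, the exponent $\vartheta$ in (2) cannot be increased, even if the constant may depend on the architecture.

**Sharpness of the Decay Rates.** In Theorem 1, the network is fixed and $\varepsilon$ tends to zero. For growing networks, we consider three finite classes $M_n$ of ReLU² networks.

**(a) Fixed-point weights.** Let $B=\lceil\log_2W\rceil^2$. The architecture is fully connected. It has $B^2$ hidden layers of width $B^2$, then two of width $W$, then another $B^2$ of width $B^2$. Its $n\sim W^2$ weights range over $2^{-B}\mathbb Z\cap[-2^B,2^B]$.

**(b) A memory budget.** Fix an injective encoding of the layered networks with dyadic rational weights by bit strings. Let $m$ be the number of neurons plus the number of non-zero weights, and let $s$ be the total number of binary digits of these weights. We require that the string has length at most $s+C_0m\log(m+s)$. Listing the weights together with their positions has this property. The class $M_n$ consists of all networks, of any architecture, whose string has length at most $n$.

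**(c) A memory budget with repeated layers.** This is (b) for compositions $\Phi_1^{\ell_1}\circ\dots\circ\Phi_j^{\ell_j}$ of iterated vector-valued networks. Each $\Phi_i$ is counted once, and each $\ell_i$ is counted as a weight.

**Theorem 2.** *Let $M_n$ be one of these classes and let $n$ be sufficiently large. There is $C$, depending only on $p,k,d,C_0$, such that the following statements hold.*

*(i) If $\|u^*\|_{W^{k,p}(U)}\le1$, then $\inf_{\tilde v\in M_n}|\tilde v-u^*|_{1,p}\le n^{-\alpha}(\log n)^C$, and every minimizer $v$ of $\mathcal E$ over $M_n$ satisfies*
$$|v-u^*|_{1,p}\le n^{-\vartheta\alpha}(\log n)^C.$$

*(ii) There is $u^*$, depending on $n$, with $\|u^*\|_{W^{k,\infty}(U)}\le1$, such that every minimizer satisfies*
$$|v-u^*|_{1,1}\ge n^{-\vartheta'\alpha}(\log n)^{-C}.$$
*Here $\vartheta'=\max\{\vartheta,\frac12\}$ for (a) and (b), and $\vartheta'=\vartheta$ for (c). If $k\ge p'$, in particular if $p>2$, then also $\|f\|_{L^\infty(U)}\le C$.*

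The bounds match for $1<p\le4$ in cases (a) and (b), and for all $p$ in case (c). This includes the regime $k\sim d$, in which [BCD] uses smoothness to overcome the curse of dimensionality.

**A Class with a Better Rate.** The size of the loss depends on the class. Let $\Sigma_n$ be the set of continuous, piecewise affine functions on $(0,1)$ with at most $n$ breakpoints. These are the shallow ReLU networks with $n$ neurons, real weights and an affine term.

**Theorem 3.** *Let $d=1$, $\gamma=(1+p_-)/(1+p_+)$, and let $n$ be sufficiently large. If $\|u^*\|_{W^{2,1}}\le1$, then minimizers over $\Sigma_n$ exist and satisfy $|v-u^*|_{1,p}\le Cn^{-\gamma}$. For some $u^*$, depending on $n$, with $\|u^*\|_{W^{2,\infty}}\le1$, every minimizer satisfies $|v-u^*|_{1,1}\ge cn^{-\gamma}$. The constants depend only on $p$.*

Note that $\vartheta<\gamma<1$, while the approximation rate is $n^{-1}$.

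**Related Work.** For finite elements, the exponents $2/p$ and $p/2$ appear in Chow (1989). Barrett & Liu (1993) and Diening & Růžička (2007) obtain optimal estimates in the natural distance under suitable regularity. The exponent $2/p$ persists in the recent estimates of Carstensen & Tran (2026). Choi, Ko & Kwon (2026) and Hu et al. (2026) analyze neural methods for the $p$-Laplacian with other losses. These results are upper bounds. Rezaei & Wojtowytsch (2026) construct variational problems whose optimal energy shallow networks cannot reach. In our examples, by contrast, an accurate network exists and the energy prefers an inaccurate one. We know of no earlier lower bound of this kind for networks.

Quantized weights and bit budgets are studied by Bölcskei et al. (2019), Gühring & Raslan (2021) and Mao & Xu (2026). Our proofs use several known tools:

- exact arithmetic with ReLU² units (Li, Tang & Yu, 2020);
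- digit extraction and storage in long weights (Bartlett, Maiorov & Meir, 1998; Vardi, Yehudai & Shamir, 2022);
- polynomials vanishing on a parametrized family (Heintz & Schnorr, 1980);
- Chinese remainder codes (see Goldreich, Ron & Sudan, 2000);
- isolation by hashing (Valiant & Vazirani, 1986).

**Notation.** We write $\sigma(t)=\max\{t,0\}^2$ and $\|u\|_{W^{k,q}}=\sum_{j\le k}\|D^ju\|_{L^q}$. Biases count as weights. Unless stated otherwise, constants, including those in $\lesssim$, $\sim$ and $O(\cdot)$, depend only on $p,k,d,C_0$. A set of binary strings has *relative distance* $\lambda$ if any two of them differ in at least a fraction $\lambda$ of their entries.

## 2 Proof of the Main Results

We first show that the energy misallocates a resource that is too scarce for two regions at once. We then prove scarcity by counting dimensions for Theorem 1 and bits for Theorem 2. The network constructions are deferred to the Appendix.

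### 2.1 Two Competing Regions

By [BCD, Lemmas 11 and 12],
$$\tfrac1p|\xi|^p-\tfrac1p|\zeta|^p-A(\zeta)\cdot(\xi-\zeta)\sim(|\zeta|+|\xi-\zeta|)^{p-2}|\xi-\zeta|^2.\tag{3}$$
With $e=\nabla_x(v-u^*)$, it follows that
$$\mathcal E(v)-\mathcal E(u^*)\sim\rho^2(v):=\int_U(|\nabla_xu^*|+|e|)^{p-2}|e|^2.\tag{4}$$

Fix an odd integer $r\ge\max\{k,3,1/(p-1)\}$ and define
$$u_0(x)=\kappa\int_0^{x_1}(4t-1)_+^r(1-t)^r\,dt,\qquad\psi(s)=\kappa\int_0^s\big((4t-1)(3-4t)\big)_+^r(1-2t)^r\,dt .$$
The function $\psi$ is supported in $[\frac14,\frac34]$. Let $\Psi(y)=\prod_{j=1}^d\psi(y_j)$. We take $\kappa$ to be $(3r+1)!$ times a small power of two. Then all polynomial coefficients are dyadic, and $u_0,\psi,\Psi$ have $W^{k,\infty}$-norm at most $\frac13$.

On the *flat* slab $\{0<x_1<\frac14\}$, we have $u_0=0$. On the *sloped* slab $\{\frac12<x_1<\frac34\}$, we have $|\nabla_xu_0|\sim1$. Let $S$ be the sloped slab if $p>2$ and the flat slab if $p<2$, and let $S'$ be the other one. Changing $\nabla_xu_0$ by a small amount $t$ costs energy of order $t^{p_-}$ on $S$, but only $t^{p_+}$ on $S'$.

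**Lemma 4** (Trade-Off). *There is $c_0>0$ with the following property. Let $g,g'$ be Lipschitz functions vanishing outside $S,S'$, respectively, with $|\nabla_xg|,|\nabla_xg'|\le1$. Let*
$$0<\varepsilon\le c_0,\qquad0<\eta\le1,\qquad0<b\le c_0\eta^{2/p_+}\varepsilon^\vartheta,\qquad u^*=u_0+\varepsilon g+bg'.$$
*Suppose that $u_0+\varepsilon g\in M$ and that no $v\in M$ satisfies both*
$$\|\nabla_x(v-u^*)\|_{L^1(S)}<\eta\varepsilon\quad\text{and}\quad\|\nabla_x(v-u^*)\|_{L^1(S')}<\eta b.\tag{5}$$
*Then $|v-u^*|_{1,1}\ge\eta b$ for every $v\in M$ with $\delta(v)\le b^{p_+}$.*

*Proof.* For small $c_0$, we have $|\nabla_xu^*|\sim1$ on the sloped slab. Hence $\rho^2(u_0+\varepsilon g)\lesssim b^{p_+}$, and (4) gives
$$\rho^2(v)\lesssim b^{p_+}\le c_0^{p_+}\eta^2\varepsilon^{p_-}.\tag{6}$$
Let $E=\|e\|_{L^1(S)}$. If $p>2$, then $\rho^2(v)\gtrsim E^2$. If $p<2$, then $|\nabla_xu^*|\le\varepsilon$ on $S$, and the inequalities of Cauchy–Schwarz and Jensen give $\rho^2(v)\ge E^2(\varepsilon+E)^{p-2}$. In both cases, $E\ge\eta\varepsilon$ implies $\rho^2(v)\gtrsim\eta^2\varepsilon^{p_-}$, which contradicts (6) for small $c_0$. So the first inequality in (5) holds, and the second must fail. $\square$

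We use two kinds of perturbations. Let $1/(4h)$ be an integer. The slab $S$ consists of $N_h=h^{-d}/4$ cubes $y_i+(0,h)^d$, numbered lexicographically from zero. Let $x_S$ be its left endpoint in $x_1$. For a table $T$ of the appropriate length with values in $[0,1]$, set
$$g_T(y)=h\sum_{0\le i<N_h}T(i)\,\Psi\Big(\frac{y-y_i}h\Big),\qquad\bar g_T(y)=h\sum_{0\le i<1/(4h)}T(i)\,\psi\Big(\frac{x_1-x_S}h-i\Big).$$
Both have gradient at most one, and $\|h^{k-1}g_T\|_{W^{k,\infty}}\le\frac13$. The corresponding functions on $S'$ are denoted by $g'_T$ and $\bar g'_T$.

**Remark 5** (The Right-Hand Side). Let $g,g'$ in Lemma 4 be of these types, with $g$ at scale $h$, and let $\|u^*\|_{W^{2,\infty}}\le1$. The normal derivative of $u^*$ vanishes on $\mathcal P\times\partial\Omega$. For $p>2$, clearly $\|f\|_\infty\lesssim1$.

For $p<2$, the functions $u_0',\psi,\psi'$ vanish to order at least $r$ at their zeros. Hence $|D_x^2w|\lesssim|\nabla_xw|^{1-1/r}$ for $w=u_0,\psi,\Psi$. As $p-1\ge1/r$, the field $A(\nabla_xw)$ is Lipschitz in $x$. Scaling on the flat slab, and $|\nabla_xu^*|\sim1$ on the sloped slab, give $\|f\|_\infty\lesssim1+\varepsilon^{p-1}/h$.

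### 2.2 Proof of Theorem 1

The architecture has $n\le L(W+1)^2$ weights if $W\ge d$. The next result says that more than half of them can be spent on either slab.

**Proposition 6.** *Let $W_0,L_0$ be sufficiently large. There are $N=1/(4h)$ and $\mathcal I\subset\{0,\dots,N-1\}$ with $|\mathcal I|>n/2$ such that every $z\in[\frac25,1]^{\mathcal I}$ extends to a table $T(z)\in[0,1]^N$ with*
$$u_0+t\bar g_{T(z)}\in M\quad\text{and}\quad u_0+t\bar g'_{T(z)}\in M\qquad\text{for all }t\in\mathbb R.$$

*Proof.* See Appendix A.2. $\square$

*Proof of Theorem 1.* In this proof, $c_1$ and $\eta$ may depend on $W,L$, but not on $\varepsilon,b>0$. Put $m=2|\mathcal I|>n$. For $\zeta=(z,z')\in Z:=[\frac25,1]^m$, let
$$u_\zeta=u_0+\varepsilon\bar g_{T(z)}+b\,\bar g'_{T(z')}.$$
Fix an interval on which $\psi'$ is bounded below by a positive constant. For $1\le i\le m$, let $G_i\subset U$ be the corresponding part of the bump with coefficient $\zeta_i$. On $G_i$, we have $\partial_{x_1}(u_\zeta-u_0)=\zeta_i\omega_i$. Here $\omega_i$ is continuous and independent of $\zeta$, with $\omega_i\gtrsim\varepsilon$ on $S$ and $\omega_i\gtrsim b$ on $S'$.

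Let $v_\theta$ be the network with weights $\theta$. For $\mathbf y\in\prod_iG_i$, define $F_{\mathbf y}:\mathbb R^n\to\mathbb R^m$ by
$$F_{\mathbf y}(\theta)_i=\partial_{x_1}(v_\theta-u_0)(\mathbf y_i)/\omega_i(\mathbf y_i).$$
There are at most $2^{mLW}$ activation patterns at these $m$ points. For each pattern, $F_{\mathbf y}$ agrees with a polynomial map of degree at most $2^{L+1}$. Since $m>n$, there is $K=K(m,n,L)$ with
$$\binom{K+m}m>\binom{2^{L+1}K+n}n .$$
Composition with the polynomial map therefore annihilates some non-zero polynomial of degree at most $K$. Taking the product over all patterns, we obtain a polynomial $\Pi\neq0$ of degree at most $2^{mLW}K$ that vanishes on the image of $F_{\mathbf y}$.

Normalize $\Pi$ so that $|\Pi|$ has mean one on $Z$. By equivalence of norms, $\Pi$ and its gradient are bounded on the unit neighbourhood of $Z$, by a constant depending only on $m$ and the degree. Thus
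$$\operatorname{dist}(\zeta,\operatorname{im}F_{\mathbf y})\ge c_1|\Pi(\zeta)|\qquad\text{for }\zeta\in Z.$$
The distance on the left therefore has mean at least $c_1$ over $\zeta$, for every $\mathbf y$. It is measurable in $(\zeta,\mathbf y)$, being an infimum of continuous functions. By Fubini's theorem, there is $\zeta$ for which its mean over $\mathbf y$ is at least $c_1$.

Set $u^*=u_\zeta$. For every $v\in M$, we obtain
$$\sum_{i=1}^m\frac1{|G_i|}\int_{G_i}\frac{|\partial_{x_1}(v-u^*)|}{\omega_i}\ge c_1 .$$
Hence no $v\in M$ satisfies (5), for some $\eta\in(0,1]$ independent of $\varepsilon$ and $b$.

Now choose $b=c_0\eta^{2/p_+}\varepsilon^\vartheta$. Since $u_0+\varepsilon\bar g_{T(z)}\in M$, Lemma 4 gives the lower bound. The network $u_0+b\bar g'_{T(z')}\in M$ has error at most $\varepsilon$ in $|\cdot|_{1,\infty}$. As $h$ is fixed, the bounds on $u^*$ and, by Remark 5, on $f$ hold for small $\varepsilon$. $\square$

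### 2.3 Proof of Theorem 2

At the amplitude $b\approx n^{-\vartheta\alpha}$, smoothness allows only about $n^\vartheta$ bumps on $S'$. So $S$ must exhaust almost the whole capacity of the class, and saving even a little of it must be expensive. An error-correcting code that is nearly as large as $M_n$ achieves both.

**Lemma 7** (Counting). *Let $M$ be finite and let $h$ be small. Let $\mathcal C\subset\{0,1\}^{N_h}$ have relative distance $\lambda\in(0,1]$, and suppose that $u_0+h^{k-1}g_T\in M$ for all $T\in\mathcal C$. Let $\Delta\ge\max\{1,\log_2(|M|/|\mathcal C|)\}$. Then there is $u^*$ with $\|u^*\|_{W^{k,\infty}}\le1$ such that every minimizer satisfies*
$$|v-u^*|_{1,1}\gtrsim\lambda^2\min\{N_h^{-\vartheta\alpha},\Delta^{-\alpha}\}.$$
*If $k\ge p'$, then $\|f\|_\infty\lesssim1$.*

*Proof.* Let $\varepsilon=h^{k-1}$ and $\eta=c\lambda$ with $c$ small. Let $H\le\frac14$ be the largest power of two such that
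$$b:=H^{k-1}\le c_0\eta^{2/p_+}\varepsilon^\vartheta\qquad\text{and}\qquad N_H>8\Delta.$$
By the Varshamov–Gilbert bound, there is $\mathcal C'\subset\{0,1\}^{N_H}$ of relative distance $\frac18$ with $|\mathcal C'|\ge2^{N_H/8}$. Consider the functions $u_0+\varepsilon g_T+bg'_{T'}$ with $(T,T')\in\mathcal C\times\mathcal C'$, where $g'_{T'}$ is at scale $H$. They lie in the unit ball of $W^{k,\infty}$.

For binary tables, $|g_T-g_{\tilde T}|_{1,1}$ is a fixed positive multiple of the fraction of entries in which they differ. For small $c$, each $v\in M$ thus satisfies (5) for at most one pair $(T,T')$. Since $|\mathcal C||\mathcal C'|>|M|$, some pair is left over. Lemma 4 bounds the error for this pair from below by $\eta b$, which gives the claim because $2/p_+\le1$. The bound on $f$ follows from Remark 5, as $k\ge p'$ means $(k-1)(p-1)\ge1$. $\square$

**Proposition 8.** *For each of the classes (a)–(c) and large $n$, the following statements hold.*

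*(i) If $\|u\|_{W^{k,p}}\le1$, then $\inf_{\tilde v\in M_n}|\tilde v-u|_{1,p}\lesssim(n/\log n)^{-\alpha}$.*

*(ii) Lemma 7 applies with $n\le N_h\le n(\log n)^C$ and $\lambda\ge(\log n)^{-C}$. One can take $\Delta=\sqrt n(\log n)^C$ for (a) and (b), and $\Delta=(\log n)^C$ for (c).*

*Proof.* See Appendices A.3 and A.4. $\square$

*Proof of Theorem 2.* Part (ii) follows from Lemma 7 and Proposition 8 (ii). For (i), let $\tilde v$ be a best approximation, so that $\rho^2(v)\lesssim\rho^2(\tilde v)$ by (4). As in [BCD], Hölder's inequality and $|u^*|_{1,p}\le1$ give
$$|v-u^*|_{1,p}^p\lesssim|\tilde v-u^*|_{1,p}^2\quad\text{if }p>2,$$
$$|v-u^*|_{1,p}^2\lesssim(1+|v-u^*|_{1,p})^{2-p}\,|\tilde v-u^*|_{1,p}^p\quad\text{if }p<2.$$
It remains to insert Proposition 8 (i). $\square$

## 3 Shallow Networks in One Dimension

We prove Theorem 3. Let $w=(u^*)'$, so that $|w|\le1$ and $w$ has total variation at most one. We regard $\mathcal E$ as a function of the step function $s=v'$. For a given partition, the optimal value $s_I$ on an interval $I$ satisfies
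$$A(s_I)=\frac1{|I|}\int_IA(w),\qquad\text{hence}\qquad s_I\in w(I).\tag{7}$$
The optimal energy $-\frac1{p'}\sum_I|I||s_I|^p$ is continuous in the breakpoints, also when they coalesce. Therefore minimizers exist.

If $s$ is optimal for a partition and $\tilde s$ is a step function on the same partition, then (3) and (7) give
$$\mathcal E(\tilde s)-\mathcal E(s)\sim\int_0^1(|s|+|\tilde s-s|)^{p-2}|\tilde s-s|^2.\tag{8}$$
If $|\tilde s|\le1$, the right-hand side is at least $c\|\tilde s-s\|_{L^{p_+}}^{p_+}$.

**The Upper Bound.** Let $s$ be a minimizer. After adding redundant breakpoints, it has exactly $n$. Form at least $n/2$ disjoint pairs of adjacent intervals. On at least $n/4$ of these pairs, both the length and the variation of $w$ are at most $8/n$.

Merge $m=\lfloor n^\gamma/4\rfloor$ such pairs, and let $s_1$ be optimal for the new partition. By (4) and (7),
$$\mathcal E(s_1)\le\mathcal E(s)+Cmn^{-1-p_-}.$$
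Next, insert $m$ breakpoints that divide the variation of $w$ equally, and let $s_2$ be optimal for the resulting partition. Then $|s_2-w|\le1/m$, and minimality gives $\mathcal E(s)\le\mathcal E(s_2)\le\mathcal E(s_1)$. Applying (8) twice with $\tilde s=s_1$, we find
$$\|s-w\|_{L^p}\le\|s-s_1\|_{L^p}+\|s_1-s_2\|_{L^p}+\frac1m\lesssim(mn^{-1-p_-})^{1/p_+}+\frac1m\lesssim n^{-\gamma}.$$

**The Lower Bound.** Take $k=2$ and $m=\lceil Kn^\gamma\rceil$, where $K$ is a large constant. Let $h=1/(8n)$, $H=1/(4m)$ and $u^*=u_0+hg_{\mathbf 1}+Hg'_{\mathbf 1}$, with $2n$ cells in $S$ and $m$ cells in $S'$. On a cell of length $t\in\{h,H\}$, the function $u_0'$ is affine up to $O(t^2)$, whereas $\psi'$ is not affine. So the mean distance of $w$ from any constant on this cell is at least $ct$.

Let $s$ be a minimizer. If it has fewer than $m/2$ breakpoints in $S'$, it is constant on at least half of the cells there. Then $\|s-w\|_{L^1}\gtrsim1/m$, as claimed.

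Otherwise, replace its breakpoints in $S'$ by $\lfloor m/4\rfloor$ equidistant ones, including the endpoints, and use the values (7) there. This raises the energy by at most $Cm^{-p_+}$ and frees at least $m/4$ breakpoints.

At least $n$ cells of $S$ contain no breakpoint. As $w$ is Lipschitz, each of them contains an interval of length $\gtrsim h$ on which $|s-w|\gtrsim h$. Using the value (7) on this interval costs two breakpoints and, by (8), gains energy $\gtrsim h^{1+p_-}$. Doing so in $\lfloor m/8\rfloor$ cells gains at least $cmn^{-1-p_-}$. For large $K$, this exceeds $Cm^{-p_+}$, contradicting minimality. $\square$

**Discussion.** By (7), freezing the breakpoints at equidistant positions gives the error $O(n^{-1})$ on the unit ball of $W^{2,p}$. Training them thus makes the worst-case error larger by a power of $n$.

All our lower bounds are worst-case statements. For $p>4$ and the classes (a) and (b), we only locate the factor multiplying $\alpha$ between $2/p$ and $1/2$. We also do not determine the decay rate for deep networks with unrestricted real weights.

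## A Proofs

### A.1 Arithmetic with Networks

A *program* acts on real registers in rounds. In one round, each register is replaced by $\sigma(a)$ or by $aa'$, where $a,a'$ are affine functions of the registers. Since
$$4aa'=\sigma(a+a')+\sigma(-a-a')-\sigma(a-a')-\sigma(a'-a),$$
a round is one hidden layer, with one neuron for each instruction $\sigma(a)$ and four for each product. Unused layers copy the registers, and unused neurons have zero weights. Dyadic constants with $O(\log n)$ digits lead to weights of the same kind.

The function $\chi(t)=2\sigma(t)-4\sigma(t-\frac12)+2\sigma(t-1)$ equals $0$ for $t\le0$ and $1$ for $t\ge1$. It therefore performs exact comparisons of integers.

**Lemma 9.** *(i) Let $\psi$ be a fixed $C^1$ piecewise polynomial supported in $[\frac14,\frac34]$, with dyadic knots and coefficients. Let $N=\beta^\ell$ with integers $\beta\ge2$, $\ell\ge1$. A program with $O(\beta)$ registers and $O(\ell)$ rounds computes, for all $t\in\mathbb R$,*
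$$\phi(t)=\sum_{0\le i<N}\psi(t-i)$$
*and a number $I(t)$ that equals $i$ on $[i+\frac14,i+\frac34]$ for $0\le i<N$. Its constants have $O(\log N)$ digits.*

*(ii) For integers $0\le z<2^\ell$, $q\ge1$ and $0\le j<\ell$, the numbers $\lfloor z/q\rfloor$, $z\bmod q$ and the $j$-th binary digit of $z$ are computed by $O(1)$ loops. Each loop repeats a fixed program $\ell$ times.*

*Proof.* **ad (i).** The function $\psi$ is a finite sum of polynomials times shifts of $\sigma$, so a fixed program evaluates it. Start with $I=0$ and $\mu=1$. For $y=\beta^{\ell-1},\dots,\beta,1$, put $t_j=t-I-jy$ for $1\le j<\beta$, and update
$$I\leftarrow I+y\sum_j\chi(4t_j+\tfrac12),\qquad\mu\leftarrow\mu\Big(1-\sum_j\big[1-\chi(8t_j-1)-\chi(-8t_j-1)\big]\Big).$$
We claim that $\phi(t)=\mu\,\psi(t-I)$ at the end.

Suppose that $|t_j|<\frac18$ occurs. At the first occurrence, $I$ is still an integer and $\mu$ becomes zero. Also $\operatorname{dist}(t,\mathbb Z)<\frac18$, so $\phi(t)=0$. If it never occurs, the digits are extracted exactly, and $I$ ends as $\lfloor t\rfloor$ clipped to $[0,N-1]$. Then $\psi(t-I)=\phi(t)$. Finally, $\mu=1$ whenever $\operatorname{dist}(t,\mathbb Z)\ge\frac14$.

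**ad (ii).** Obtain $y=2^\ell q$ by doubling, and set $a=0$. Repeat $\ell$ times:
$$y\leftarrow y/2,\qquad e\leftarrow\chi(z-y+1),\qquad z\leftarrow z-ey,\qquad a\leftarrow2a+e.$$
This is long division. To get $2^j$, start from $y=1$ and repeat $y\leftarrow y(1+\chi(j))$, $j\leftarrow j-1$. The digit is $\lfloor z/2^j\rfloor\bmod2$. $\square$

**Remark 10** (From Tables to Functions). Let $h$ be a small power of two, and let a program compute $T(i)$ from $i$. Apply Lemma 9 (i) with $\beta=2$ to each rescaled coordinate. The index of the cube is an affine combination of the numbers $I$. Run the program on this index and multiply the result by the product of the $\phi$'s. This product vanishes wherever the index is incorrect. Hence $u_0+h^{k-1}g_T$ is computed exactly, with $O(1)$ additional registers and $O(\log(1/h))$ additional rounds.

A table of arbitrary length $N$ is first extended periodically to the least such $N_h\ge N$. This costs one division and a factor of at most $2^d$ in length and relative distance.

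### A.2 Proof of Proposition 6

Let $\beta=\lfloor W/C\rfloor$, with $C$ so large that Lemma 9 (i) fits into width $W$. Let $Q=\beta^\ell$ be the least power of $\beta$ exceeding $LW$. For large $W$, we have $\ell\le3+\log_2L$. Put $N=Q^2$.

Apply Lemma 9 (i) to $4N(x_1-x_S)$, and write $I=Q\nu_1+\nu_2$, where $Q\nu_1$ is the value of $I$ after the first $\ell$ stages. Compute the four non-leading coefficients of
$$\pi(\nu)=(\nu-\nu_1)^2(\nu-\nu_2)^2 .$$
This takes $O(\log L)$ layers.

Each of the next $L'=\lceil3L/4\rceil$ layers has $W'=W-28$ data neurons. The other 28 neurons carry $x_1$, $\phi$, the four coefficients and the running sum of all data neurons. Number the data neurons by $\nu=1,\dots,L'W'$. Neuron $\nu$ computes
$$y_\nu=\sigma\Big(1+\sum_{\nu'}a_{\nu\nu'}y_{\nu'}-6\pi(\nu)\Big),\qquad a_{\nu\nu'}\in[0,1],$$
where $\nu'$ runs over the data neurons of the preceding layer. This is admissible because $\pi(\nu)$ is affine in the four coefficients.

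For integers $\nu_1,\nu_2$, induction over the layers shows that $y_\nu=0$ for $\nu\notin\{\nu_1,\nu_2\}$ and that $\sum_\nu y_\nu\le5$. Define $T(I)=\frac15\sum_\nu y_\nu$. Let $\mathcal I$ consist of those $I$ for which neuron $\nu_2$ lies in the layer directly after neuron $\nu_1$. For these indices,
$$T(I)=\tfrac15\big(1+(1+a_{\nu_2\nu_1})^2\big).$$
These values can be prescribed independently in $[\frac25,1]$. For large $L$ and $W$,
$$|\mathcal I|=(L'-1)(W-28)^2>\tfrac12L(W+1)^2\ge n/2.$$
Another $O(1)$ layers form $u_0+th\,T(I)\phi=u_0+t\bar g_T$. The total depth is at most $L$ for large $L$. Replacing $x_S$ by $x_{S'}$ gives the second network. $\square$

### A.3 Proof of Proposition 8 (i)

We use the standard quasi-interpolation estimate for tensor-product splines, see Schumaker (2007). There is a spline of degree $k$ on the uniform mesh of size $h$ with $W^{1,p}$-error $O(h^{k-1})$. It has $O(h^{-d})$ B-spline coefficients, each of size $O(h^{-d})$. Let $h$ be a power of two, and normalize the B-splines to have dyadic polynomial coefficients. Each of them is then a network with $O(1)$ weights.

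For (b) and (c), round the spline coefficients to $O(\log(1/h))$ digits. The resulting network needs $O(h^{-d}\log(1/h))$ bits, so we can take $h^{-d}\sim n/\log n$.

For (a), fix a power of two $R\ge2(k+1)$ and split the B-splines according to their indices modulo $R$. After a shift, each of the $R^d$ parts is a sum of disjoint bumps as in Remark 10, with a rescaled B-spline in place of $\psi$. Give each part its own group of $\lfloor W/(2R^d)\rfloor$ neurons in both wide layers. For suitable $h^{-d}\sim W^2$, its coefficients fit into a matrix $(T_{ij})$ indexed by these groups, and $|T_{ij}|\le W^3$.

To read the entry $(i_0,j_0)$, the two groups compute
$$y_j=\sigma\big(1-(j-j_0)^2\big),\qquad y_i'=\sigma\Big(\sum_jZ_{ij}y_j-W^2(i-i_0)^2\Big),$$
using registers for $i_0,i_0^2,j_0,j_0^2$. Here $Z_{ij}\le W^2$ is the admissible weight nearest to $(T_{ij}+W^3)^{1/2}$. Then
$$\sum_iy_i'-W^3=T_{i_0j_0}+O(W^22^{-B}).$$
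This rounding error is smaller than any power of $h$. All other computations fit into the narrow layers. $\square$

### A.4 Proof of Proposition 8 (ii)

By Remark 10, it suffices to compute the tables.

**Classes (b) and (c).** Let $a\ell\le n$. To integers $w_0,\dots,w_{a-1}\in[0,2^\ell)$, assign
$$X=\sum_{\nu<a}w_\nu^2\,4^{\nu\ell}<4^n.$$
This assignment is injective. Let $Q=n\lceil\log n\rceil$ and $J=\lceil\log_22Q\rceil$. The table of $X$ lists the $J$ binary digits of $X\bmod q$ for all integers $Q\le q<2Q$.

The difference of two distinct $X$ has at most $2n/\log_2Q$ prime factors in $[Q,2Q)$. This interval contains $\gtrsim Q/\log Q$ primes. For large $n$, the $2^{a\ell}$ tables therefore have relative distance $\gtrsim(\log n)^{-2}$.

For (b), take $a=\lceil\sqrt n\rceil$, so that $\ell\le\sqrt n$. A program with $O(1)$ registers proceeds as follows.

1. It obtains $q$ and the position of the digit from the index, and computes $4^\ell\bmod q$. This takes $O(\ell+\log n)$ rounds.
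2. For $\nu=0,\dots,a-1$, it loads $w_\nu^2=\sigma(w_\nu)$, adds $w_\nu^2\,(4^{\nu\ell}\bmod q)$ to a register, and computes the next power modulo $q$. This takes $O(a\log n)$ rounds.
3. It reduces the sum modulo $q$ and extracts the digit. This takes $O(\ell+\log n)$ rounds.

Each $w_\nu$ occurs exactly once in the network, as a bias. All other weights have $O(\log n)$ digits. The string thus has length at most $a\ell+C\sqrt n\log^2n$. Choose $\ell$ maximal such that this is at most $n$. Since $|M_n|<2^{n+1}$, we can take $\Delta=n+1-a\ell\lesssim\sqrt n\log^2n$.

For (c), take $a=1$ and reduce $\sigma(w_0)$ modulo $q$ directly. The loops of Lemma 9 (ii) are stored once. The string has length at most $\ell+C\log^2n$, which gives $\Delta\lesssim\log^2n$.

**Class (a).** Let $W'=W-B^2$ and $t_0=\lceil\log_2W\rceil+5$. Choose independent, uniformly random maps
$$H_1,\dots,H_K:\{1,\dots,W'\}\to\{0,1\}^{t_0},\qquad K=\lceil C\log W\rceil.$$
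A *test* is a triple $(s,t,z)$ with $1\le s\le K$, $1\le t\le t_0$ and $z\in\{0,1\}^{t_0}$. It *selects* those $j$ for which $H_s(j)$ and $z$ share their first $t$ digits. We claim that the maps can be fixed so that, for every non-empty $V\subset\{1,\dots,W'\}$, a fraction at least $1/(64t_0)$ of the tests selects exactly one element of $V$.

To see this, let $m=|V|$ and choose $t$ with $16m\le2^t<32m$. Expose the $Km$ prefixes of length $t$ one at a time. Each repeats an earlier prefix with the same $s$ with conditional probability at most $\frac1{16}$. By the Azuma–Hoeffding inequality, the probability of at least $Km/4$ repetitions is at most $e^{-cKm}$. For large $C$, we have $\sum_{m\ge1}W^me^{-cKm}<1$, so some choice of the maps avoids this event for all $V$. Then at least $Km/2$ of the $K2^t$ pairs of an index $s$ and a prefix occur exactly once. This proves the claim.

Each wide layer has $W'$ data neurons, joined by an *arbitrary* matrix $Z$ of admissible weights. The remaining neurons carry registers. For a test $(s,t,z)$, the narrow layers compute the $2Kt_0=O(B)$ indicators
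$$\mathbf 1[s'=s,\ t'\le t,\ z_{t'}=e],\qquad s'\le K,\quad t'\le t_0,\quad e\in\{0,1\}.$$
The number $m_j$ of mismatches between the first $t$ digits of $H_s(j)$ and $z$ is a linear combination of these, with fixed coefficients in $\{0,1\}$. Define $m_i'$ likewise for a second test.

Let $\Lambda=2^BW$. We keep $\Lambda$ and its products with the second set of indicators in registers. The data neurons compute
$$y_j=\sigma(1-m_j),\qquad y_i'=\sigma\big((Zy)_i+\Lambda(1-2m_i')\big).$$
Then $y$ is the indicator vector of the first selection. Since $|(Zy)_i|\le\Lambda$, we have $y_i'=((Zy)_i+\Lambda)^2$ if the second test selects $i$, and $y_i'=0$ otherwise. The number $Y=4^B\sum_iy_i'$ is an integer below $2^{5B}$. The table of $Z$ lists the $5B$ digits of $Y$ for all pairs of tests. Its length lies between $n$ and $n(\log n)^C$.

Let $Z\ne\tilde Z$, and apply the claim to the support of a non-zero row of $Z-\tilde Z$. It shows that $Zy\ne\tilde Zy$ for a fraction at least $1/(64t_0)$ of the first tests. For each of them, apply the claim to the support of $(Z-\tilde Z)y$. For at least the same fraction of the second tests, exactly one summand of $Y$ changes. The tables therefore have relative distance $\gtrsim1/(Bt_0^2)$.

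The computations before and after the wide layers need $O(B)$ registers and rounds, and their constants have $O(\log W)$ digits. The large factors $\Lambda$ and $4^B$ are produced by doubling. So these computations fit into the architecture. Only $n-W'^2=O(WB^2)$ weights lie outside $Z$, and each takes at most $2^{2B+2}$ values. Hence we can take $\Delta\lesssim WB^3$. $\square$

## References

- [BCD] *Breaking the Curse of Dimensionality for Parametric Elliptic PDEs.* Manuscript.
- J. W. Barrett, W. B. Liu. Finite element approximation of the $p$-Laplacian. *Math. Comp.* 61, 1993.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10, 1998.
- H. Bölcskei, P. Grohs, G. Kutyniok, P. Petersen. Optimal approximation with sparsely connected deep neural networks. *SIAM J. Math. Data Sci.* 1, 2019.
- C. Carstensen, N. T. Tran. Local discontinuous Galerkin FEM for convex minimization. arXiv:2604.08246, 2026.
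- K. Choi, S. Ko, D. Kwon. Robust training and rigorous error analysis of physics-informed neural networks for the $p$-Laplace equation. arXiv:2608.24205, 2026.
- S.-S. Chow. Finite element error estimates for non-linear elliptic equations of monotone type. *Numer. Math.* 54, 1989.
- L. Diening, M. Růžička. Interpolation operators in Orlicz–Sobolev spaces. *Numer. Math.* 107, 2007.
- O. Goldreich, D. Ron, M. Sudan. Chinese remaindering with errors. *IEEE Trans. Inform. Theory* 46, 2000.
- I. Gühring, M. Raslan. Approximation rates for neural networks with encodable weights in smoothness spaces. *Neural Networks* 134, 2021.
- J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.
- T. Hu, G. Li, F. Wang, Y. Xu, Z. Zhou. Dual variational neural network for the $p$-Laplace problem. arXiv:2605.28291, 2026.
- A. Kaltenbach, M. Zeinhofer. The Deep Ritz Method for parametric $p$-Dirichlet problems. arXiv:2207.01894, 2022.
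- B. Li, S. Tang, H. Yu. Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. *Commun. Comput. Phys.* 27, 2020.
- T. Mao, J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.
- N. Rezaei, S. Wojtowytsch. The Barron–Lipschitz energy gap and depth separation phenomena in scientific machine learning. arXiv:2607.25905, 2026.
- L. Schumaker. *Spline Functions: Basic Theory.* Third edition, Cambridge University Press, 2007.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.
- G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
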